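# A Satisfiability Dichotomy for Short Circuit Logic with Finitely Many Evaluation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In Short Circuit Logic, atoms are evaluated from left to right and may have side-effects. Whether a formula can be made true therefore depends on the laws that the atoms obey. In 't Veld characterised satisfiability by valuation paths for five collections of valuation algebras, and found that they give three notions of satisfiability.

We extend the characterisation to every collection defined by *evaluation laws* (equations between truth values of atoms) and *derivative laws* (equations between side-effects), whose letters range over a countably infinite set of atoms. Our main theorem concerns any of the five collections, restricted by finitely many further evaluation laws. Its satisfiability problem is NP-complete or solvable in linear time, counting operations on atoms at unit cost. One can decide which case applies, and whether two such collections satisfy the same formulas. Each case contains infinitely many notions of satisfiability. The restriction to evaluation laws cannot be dropped: adding finitely many derivative laws to the contractive collection can make satisfiability undecidable.

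# 1 Introduction

Suppose that a program polls its sensors through a small cache. A query that was also made in one of the two preceding calls gets the same answer as before. Other queries may get any answer. Now consider two tests.

```
if ( door() && alarm() && !door() )            { ... }
if ( door() && alarm() && light() && !door() ) { ... }
```

The first body is dead code, but the second can be reached. None of the five short-circuit logics of Bergstra, Ponse and Staudt [4] captures this. The free, repetition-proof and contractive logics allow both tests to succeed, while the memorizing and static logics allow neither.

These logics correspond to collections $\mathbf{fr}$, $\mathbf{rp}$, $\mathbf{cr}$, $\mathbf{mem}$ and $\mathbf{st}$ of valuation algebras. Bergstra and Ponse [2] observed that satisfiability is in P for the first three and NP-complete for the last. They also proved NP-completeness for some variants that memorize only one truth value. The closest earlier work is the thesis of In 't Veld [13]. Its main result (Theorems 4.18 and 4.31, and Corollary 4.32) describes all five satisfiabilities by paths, and shows that $\mathbf{rp}$ agrees with $\mathbf{cr}$ and $\mathbf{mem}$ with $\mathbf{st}$. It also describes linear-time testers for the first three collections.

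As Bergstra [1] notes, many more collections are possible. We know of no earlier classification of satisfiability for arbitrary finite sets of laws. This raises three questions.

- *Which laws make satisfiability hard?*
- *When do two sets of laws give the same satisfiability?*
- *Can laws about side-effects alone affect satisfiability?*

Call a collection *standard* if it is obtained from one of the five by imposing finitely many equations of the form
$$a/(a_n\bullet\cdots\bullet a_1\bullet H)=b/(b_m\bullet\cdots\bullet b_1\bullet H),$$
where the letters range over atoms and may be repeated. Theorem 5.5 answers the first two questions for all standard collections. If some fixed block of atoms can simulate a propositional letter, satisfiability is NP-complete. Otherwise it takes linear time. This condition is decidable, and so is inclusion between two of the resulting satisfiabilities. Theorem 6.1 answers the third question with an undecidable collection between $\mathbf{mem}$ and $\mathbf{cr}$. Conditional laws, such as the weakly or positively memorizing laws of [2], are outside our scope.

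Section 2 fixes notation, and Section 3 extends path-satisfiability to arbitrary sets of laws. Section 4 identifies the source of hardness. Section 5 gives the linear-time tester and the dichotomy, and Section 6 treats side-effects.

# 2 Preliminaries

## 2.1 Notation

We fix a countably infinite set $\mathcal A$ of atoms. The sets of words and of non-empty words over it are $\mathcal A^*$ and $\mathcal A^+$. The prefix of $w$ of length $i$ is $w_{\le i}$. A *substitution* is any map $\mathcal A\to\mathcal A$, applied to words letter by letter. A *renaming* is a bijective substitution.

Running times refer to a random access machine on which an atom can be stored, and two atoms compared, in constant time. The collection of valuation algebras is fixed, and constants may depend on it.

## 2.2 Formulas, Trees and Paths

We use the definitions of [13], but write $\wedge$ and $\vee$ for the left-sequential short-circuit connectives. Formulas are built from $\mathrm T$ and atoms by $\neg$ and $\wedge$, and $x\vee y$ abbreviates $\neg(\neg x\wedge\neg y)$. The *evaluation tree* of a formula is defined by replacing leaves:
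$$\mathrm{se}(\mathrm T)=\mathrm T,\qquad \mathrm{se}(a)=\mathrm T\trianglelefteq a\trianglerighteq\mathrm F,$$
$$\mathrm{se}(\neg x)=\mathrm{se}(x)[\mathrm T\mapsto\mathrm F,\mathrm F\mapsto\mathrm T],\qquad \mathrm{se}(x\wedge y)=\mathrm{se}(x)[\mathrm T\mapsto\mathrm{se}(y)].$$

A *valuation path* is a sequence $P=\langle(a_1,\tau_1),\dots,(a_n,\tau_n)\rangle$ of atoms with truth values. Its *word* is $a_1\cdots a_n$. Suppose that $P$ describes a walk from the root of a tree $X$ to a leaf, going left on $\mathrm T$ and right on $\mathrm F$. Then its *result* $P:X$ is that leaf. Otherwise the result is undefined.

For $w=a_1\cdots a_n$ we put
$$\mathrm{skip}(w)=\mathrm T\wedge(a_1\vee\mathrm T)\wedge\cdots\wedge(a_n\vee\mathrm T).$$
The paths with a result on its tree are exactly those with word $w$, and the result is always $\mathrm T$.

## 2.3 Sunflowers

We will need to find, among many words of bounded length, several that are independent copies of one pattern.

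**Definition 2.1.** Distinct tuples $M_1,\dots,M_m$ of non-empty words, with $m\ge2$, form a *sunflower* if there are a tuple $M$, a set $Y$ of atoms and substitutions $\theta_i$ such that:

- $M_i=\theta_iM$ for each $i$;
- the atoms of $Y$ occur in $M$ but in no $M_i$;
- each $\theta_i$ is injective on $Y$ and fixes all other atoms;
- the sets $\theta_i(Y)$ are pairwise disjoint and contain no atom of $M$.

We call $M$ the *pattern*, $Y$ the set of *variables*, and the sets $\theta_i(Y)$ the *petals*. The variables can be chosen outside any given finite set.

**Proposition 2.2.** *There is a computable function $\Delta$ such that any $\Delta(\ell,m)$ distinct tuples of total length at most $\ell$ include a sunflower with $m$ members.*

*Proof.* The lemma of Erdős and Rado [10] states, with an explicit bound, that sufficiently many sets of size at most $\ell$ include any prescribed number whose pairwise intersections all equal one set $C$. Only boundedly many tuples have a given set of atoms, so we can apply the lemma to these sets. By the pigeonhole principle, $m$ of the selected tuples are images of each other under renamings that fix $C$ pointwise. To obtain the pattern, take one of them and replace its atoms outside $C$ by new ones. ∎

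# 3 Evaluation and Satisfiability

## 3.1 Valuation Algebras and Laws

A *valuation algebra* is a non-empty set $V$ with an evaluation $/:\mathcal A\times V\to\{\mathrm T,\mathrm F\}$ and a derivative $\bullet:\mathcal A\times V\to V$. For $H\in V$ and $w=a_1\cdots a_n$ we write
$$H\cdot w=a_n\bullet\cdots\bullet a_1\bullet H,\qquad H(w)=a_n/(H\cdot a_1\cdots a_{n-1})\quad(n\ge1).$$

We say that $H$ *follows* a path with word $w$ and truth values $\tau_i$ if $\tau_i=H(w_{\le i})$ for all $i$. Exactly one path followed by $H$ has a result on $\mathrm{se}(x)$, since the tree dictates each next atom and $H$ dictates its value. This result is the value $x/H$ [13, Propositions 4.15 and 4.16]. For a collection $K$, we write $\mathbf{SAT}_K(x)$ if $x/H=\mathrm T$ for some valuation $H$ of an algebra in $K$. We also regard $\mathbf{SAT}_K$ as a set of formulas.

**Definition 3.1.** An *evaluation law* $u\doteq v$, with $u,v\in\mathcal A^+$, holds in $V$ if $H(\theta u)=H(\theta v)$ for all $H\in V$ and all substitutions $\theta$. A *derivative law* $u\approx v$, with $u,v\in\mathcal A^*$, holds in $V$ if $H\cdot\theta u=H\cdot\theta v$ for all $H$ and $\theta$. A collection is *equational* if it consists of all algebras in which a given set of laws holds.

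The five collections are equational. In the following table, each row also includes the laws above it.

| Collection | Further laws |
|---|---|
| $\mathbf{fr}$ | none |
| $\mathbf{rp}$ | $aa\doteq a$ |
| $\mathbf{cr}$ | $aa\approx a$ |
| $\mathbf{mem}$ | $aba\doteq a$ and $aba\approx ab$ |
| $\mathbf{st}$ | $ba\doteq a$ |

**Definition 3.2.** A collection is *standard* if it is defined by the laws of one of these five together with finitely many evaluation laws. It is *pure* if it is defined by finitely many evaluation laws alone.

## 3.2 Path-Satisfiability

Laws force certain positions of a path to carry the same truth value. We can find these positions by rewriting.

**Definition 3.3.** Let $K$ be equational. A *step* exchanges

- $p\,\theta(u)$ and $p\,\theta(v)$, for a defining law $u\doteq v$ of $K$; or
- $p\,\theta(u)\,q$ and $p\,\theta(v)\,q$, for a defining law $u\approx v$ of $K$ and $q\in\mathcal A^+$.

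Here $p\in\mathcal A^*$ and $\theta$ is a substitution. Two non-empty words are *equivalent*, written $w\sim_K w'$ or $w\sim w'$, if a sequence of steps connects them. Positions $i$ and $j$ of a word $w$ are *linked* if $w_{\le i}\sim w_{\le j}$. A path is *admissible* if linked positions of its word carry equal truth values.

We will use two immediate properties throughout:
$$w\sim w'\quad\Longrightarrow\quad pw\sim pw'\ \text{ and }\ \theta w\sim\theta w'.\tag{1}$$
In particular, a suffix of an admissible path is admissible. Also, for a non-empty set $B\subseteq\mathcal A$ there is a *retraction*, that is, a substitution onto $B$ that fixes $B$ pointwise. Applying it to a sequence of steps shows that equivalent words over $B$ are connected by steps inside $B^+$.

**Theorem 3.4.** *Let $K$ and $L$ be equational.*

a. *$\mathbf{SAT}_K(x)$ holds if and only if $P:\mathrm{se}(x)=\mathrm T$ for some $K$-admissible path $P$.*

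b. *$\mathbf{SAT}_K\subseteq\mathbf{SAT}_L$ if and only if, in every word, positions linked for $L$ are linked for $K$.*

*Proof.* For (a), steps preserve $H(w)$ in every algebra of $K$. So every path followed by such an $H$ is admissible.

For the converse we adapt the function algebras of [3]. Let $V_K$ consist of the functions $h:\mathcal A^+\to\{\mathrm T,\mathrm F\}$ that are constant on equivalence classes. Put $a/h=h(a)$ and $(a\bullet h)(w)=h(aw)$. By (1) this is a valuation algebra, and by the definition of a step it lies in $K$. Given an admissible path, let $h$ be true exactly on the classes of those prefixes whose last position carries $\mathrm T$. Then $h$ follows the path.

In (b), sufficiency follows from (a). Suppose that positions $i,j$ of $w$ are linked for $L$ but not for $K$. Assign $\mathrm T$ to the positions that are $K$-linked to $i$, and $\mathrm F$ to the others. This path is admissible for $K$ but not for $L$. It is the only path with result $\mathrm T$ for the corresponding conjunction of atoms and negated atoms. That formula thus lies in $\mathbf{SAT}_K\setminus\mathbf{SAT}_L$. ∎

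**Example 3.5.**

a. For $\mathbf{fr}$, no distinct positions are linked. Let $\mathrm{cn}(w)$ be $w$ with each maximal run of equal atoms contracted to one atom. The steps of $\mathbf{rp}$ and $\mathbf{cr}$ preserve $\mathrm{cn}$, so both collections link exactly the positions within a run. Both $\mathbf{mem}$ and $\mathbf{st}$ link exactly the positions with equal atoms (see the appendix). Theorem 3.4 therefore contains the main result of [13].

b. For $m\ge1$, let $\mathbf{win}_m$ be defined by $ab_1\cdots b_ja\doteq a$ for $0\le j<m$. Two positions are linked exactly if they are joined by occurrences of one atom at successive distances at most $m$. Indeed, follow such occurrences leftwards from the end of a word as far as possible. The prefix ending there is equivalent to the word, and steps do not change it. The cache of the introduction is $\mathbf{win}_2$.

c. For $m\ge1$, let $\mathbf{per}_m$ be defined by $b_1\cdots b_ma\doteq a$. A step inserts or deletes $m$ atoms just before the last one. So two positions are linked exactly if they have the same atom and are congruent modulo $m$.

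Derivative laws can create links, as the difference between $\mathbf{win}_2$ and $\mathbf{mem}$ shows. In a standard collection, however, they can be traded for evaluation laws. The finite witnesses of [13] also remain available. Both facts are proved in the appendix.

**Proposition 3.6.** *Let $K$ be standard.*

a. *From the laws of $K$ one can compute a pure collection with the same links.*

b. *Every formula in $\mathbf{SAT}_K$ is satisfied in a finite algebra of $K$.*

# 4 Memory

## 4.1 Simulating Propositional Logic

In a static algebra, each atom stores one bit that can be read at any time. Under other laws, reading a stored bit may take a whole block of evaluations.

**Definition 4.1.** Let $s\in\mathcal A^+$, $t\in\mathcal A^*$ and $a\in\mathcal A$. Write $v[c]$ for the word $v$ with $a$ replaced by $c$. In the word
$$s[c_1]\,t[c_1]\;s[c_2]\,t[c_2]\cdots s[c_n]\,t[c_n],$$
call the last position of $s[c_i]$ the $i$-th *mark*. The triple $(s,t,a)$ is a *memory* for $K$ if, for every sequence $c_1,\dots,c_n$ of atoms not occurring in $st$, marks $i$ and $j$ are linked exactly when $c_i=c_j$.

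**Proposition 4.2.** *If an equational collection $K$ has a memory, then $\mathbf{SAT}_K$ is NP-hard.*

*Proof.* Write $s=s'e$ with $e$ an atom, and put
$$\widehat c=\mathrm{skip}(s'[c])\wedge\big((e[c]\wedge\mathrm{skip}(t[c]))\vee\neg\,\mathrm{skip}(t[c])\big).$$
The paths with a result on $\mathrm{se}(\widehat c)$ are those with word $s[c]t[c]$, and the result is the value at the mark.

Given $x$, rename its atoms to avoid $st$, and obtain $\widehat x$ by replacing each atom $c$ by $\widehat c$. The paths with result $\mathrm T$ for $\widehat x$ arise from those for $x$ by expanding each pair $(c,\tau)$ into a block with value $\tau$ at its mark. An admissible expansion exists exactly when equal atoms have equal values in the original path. In that case we copy the value of each mark to all positions linked to it, and put $\mathrm F$ elsewhere. Thus $\mathbf{SAT}_K(\widehat x)$ holds exactly when $x$ is propositionally satisfiable, which is NP-hard [8]. ∎

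We will show that a memory is the only obstacle to a linear-time tester.

## 4.2 Roots and Tails

Until the end of Section 5.2, $K$ is pure and $k\ge1$ bounds the lengths of the sides of its laws. Every step then rewrites a suffix. We first determine how far into a word repeated steps can reach.

**Definition 4.3.** A non-empty word is *short* if its length is at most $k$, and *shallow* if it is equivalent to a short word. The *tail* of a non-empty word $w$ is its longest shallow suffix, and the *root* is the remaining prefix. We choose a short word $\gamma(w)$ equivalent to the tail. The set $S(w)$ consists of the atoms of $\gamma(w)$ and the last atom of the root, if there is one.

Tails are non-empty, because single atoms are short. Also, $|S(w)|\le k+1$.

**Proposition 4.4.**

a. *Every non-empty suffix of a shallow word is shallow.*

b. *Two words are equivalent if and only if they have equal roots and equivalent tails.*

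c. *Let $w$ have root $p$. If a substitution $\theta$ is injective on $S(w)$, then $\theta w$ has root $\theta p$, and its tail is equivalent to $\theta\gamma(w)$.*

*Proof.* For (a), let $ez$ be shallow, with $e$ an atom and $z$ non-empty. Take a sequence of steps from $ez$ to a short word, and follow it as long as the steps have a non-empty left context. We reach a word $ez'$ with $z\sim z'$. Either the sequence has ended, or $ez'$ is an instance of a side of a law. In both cases $z'$ is short. So $z$ is shallow, and (a) follows by induction.

In (b), sufficiency follows from (1). For necessity it is enough to consider one step, from $qu$ to $qv$ with $u,v$ short. The root $p$ of $qu$ is a prefix of $q$, say $q=pq'$. Since $q'v\sim q'u$, the word $q'v$ is shallow. Hence the root of $qv$ is a prefix of $p$. By symmetry the roots are equal, and the tails are $q'u\sim q'v$.

For (c), let $z$ be the tail of $w$. Then $\theta z\sim\theta\gamma(w)$, so $\theta z$ is shallow. If $p$ is empty, we are done. Otherwise let $e$ be its last atom. Then $e\gamma(w)\sim ez$ is not shallow. On $S(w)$ the substitution $\theta$ agrees with a renaming, so $\theta(e\gamma(w))\sim\theta(ez)$ is not shallow either. By (a), $\theta z$ is the tail of $\theta w$. ∎

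**Proposition 4.5.** *Equivalence is decidable, uniformly in the laws of the pure collection $K$. Moreover, $\mathbf{SAT}_K$ is in NP.*

*Proof.* Büchi's theorem [6], read in mirror image, concerns finitely many suffix rewriting rules over a finite alphabet. It states that the words reachable from a given word form a regular language, for which an automaton can be computed. By retraction we may work over the atoms of the two given words, so equivalence is decidable. (For much more general results over infinite alphabets, see [7].)

Retraction also shows that a shallow word is equivalent to a short word over its own atoms. We can therefore compute a finite *table* that covers, up to renaming, all words of length at most $k+1$. It lists the equivalent pairs of such words, and gives each shallow one a short equivalent over its own atoms.

Read a word from right to left. If the part already read is equivalent to a short word $\alpha$ and the next atom is $e$, look up $e\alpha$. By Proposition 4.4a, this finds the root and a short equivalent of the tail. By Proposition 4.4b, links can thus be computed in polynomial time. A path with a result on $\mathrm{se}(x)$ is no longer than $x$, and its result can be checked by evaluating $x$ along it. So Theorem 3.4a gives membership in NP. ∎

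## 4.3 Rank and Memory

**Definition 4.6.** The *rank* of $K$ is the supremum, over all words $z$, of the number of equivalence classes that contain a shallow prefix of $z$.

The next lemma is the main step. It turns a single word with many such classes into a memory of unlimited capacity.

**Lemma 4.7.** *There is a number $N$, computable from $k$, such that $K$ has a memory whenever its rank is at least $N$.*

*Proof.* Put $n=k\,\Delta(k,2)$. Define $N_0=2k+3$ and $N_{i+1}=1+\Delta(k,N_i)$, and let $N=N_n$.

Let $z_1,\dots,z_N$ be pairwise inequivalent shallow prefixes of a word $z$, in order of length. For $i<j$ write $z_j=z_iz_{ij}$. By Proposition 4.4a, $z_{ij}$ is shallow. Choose a short word $\alpha_{ij}\sim z_{ij}$ with as few distinct atoms as possible. By (1),
$$z_{ij}\,\alpha_{jl}\sim\alpha_{il}\quad\text{and}\quad\alpha_{ij}\not\sim\alpha_{il}\qquad(i<j<l).\tag{2}$$

*Step 1: finding patterns.* Take the least index $i$. Keep $N_{n-1}$ later indices $j$ for which the words $\alpha_{ij}$ form a sunflower. Repeat this within the later indices, for $n$ rounds in total. After renumbering, we have indices $1,\dots,n+2k+3$ such that, for each $i\le n$, the words $\alpha_{ij}$ with $j>i$ form a sunflower.

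Fix atoms $y_1,\dots,y_k$ that occur neither in $z$ nor in any $\alpha_{ij}$. Write $\alpha_{ij}=\theta_{ij}\beta_i$, where the pattern $\beta_i$ has variables $y_1,\dots,y_{r_i}$ and $1\le r_i\le k$.

*Step 2: for $i\le n$, every atom of $\alpha_{ij}$ occurs in every word equivalent to $\alpha_{ij}$.* Suppose that an atom $e$ of $\alpha_{ij}$ is missing from some $v\sim\alpha_{ij}$. Replacing $e$ by any atom leaves $v$ unchanged, so it leaves the class of $\alpha_{ij}$ unchanged. By minimality, $\alpha_{ij}$ contains no atom other than $e$. It is then equivalent to all its renamings. These include the other members of its sunflower, contradicting (2).

*Step 3: exchanging two patterns.* By the choice of $n$, there are $i<j\le n$ with $r_i=r_j$ such that $\beta_i$ and $\beta_j$ are equal or form a sunflower. Fix these indices, and put $Y=\{y_1,\dots,y_{r_i}\}$ and $s=z_{ij}$. There is a renaming $\pi$ that exchanges $\beta_i$ and $\beta_j$: take the identity, or swap the two petals. It fixes the atoms common to both words, so it fixes $Y$ pointwise.

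*Step 4: there is a renaming $\rho$, moving only atoms of $Y$, such that*
$$s\,\beta_j\sim\rho\beta_i.\tag{3}$$
Put $S=S(s\beta_j)$ and $\gamma=\gamma(s\beta_j)$. In each sunflower, at most $k+1$ petals meet $S$. So one of the $2k+3$ indices $l>n$ has both $\theta_{il}(Y)$ and $\theta_{jl}(Y)$ disjoint from $S$. In particular, $\theta_{jl}$ is injective on $S$.

By (2), the word $\theta_{jl}(s\beta_j)=s\alpha_{jl}$ is equivalent to $\alpha_{il}$, so its root is empty. By Proposition 4.4c, the root of $s\beta_j$ is empty as well. Hence
$$s\beta_j\sim\gamma\qquad\text{and}\qquad\theta_{jl}\gamma\sim\theta_{il}\beta_i.$$
Step 2 now gives $\theta_{il}(Y)\subseteq S\cup\theta_{jl}(Y)$. The two petals have the same size and avoid $S$, so they are equal.

Apply to the second equivalence the substitution that inverts $\theta_{jl}$ on this petal and fixes all other atoms. The petal contains no atom of $\gamma$ or $\beta_i$. We therefore obtain $\gamma\sim\rho\beta_i$ for a permutation $\rho$ of $Y$, which proves (3).

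*Step 5: closing a loop.* The renaming $\rho$ commutes with $\pi$, and it fixes the words $s$ and $\pi(s)$. Applying $\pi$ and $\rho$ to (3) gives, respectively,
$$\pi(s)\,\beta_i\sim\rho\beta_j\qquad\text{and}\qquad s\,\rho\beta_j\sim\rho^2\beta_i.$$
Thus $u=s\,\pi(s)$ satisfies $u\beta_i\sim\rho^2\beta_i$. By induction, $u^r\beta_i\sim\rho^{2r}\beta_i$ for all $r\ge1$. Define $t$ by $st=u^{k!}$. Since $\rho^{k!}$ is the identity,
$$st\,\beta_i\sim\beta_i.\tag{4}$$

*Step 6: the memory.* Choose $a\in\theta_{ij}(Y)$. By Step 2, $a$ occurs in $s$. Let $b$ be an atom not occurring in $st$. Then $s[b]\sim\alpha_{ij}[b]$. Since $a$ does not occur in $\beta_i$, the word $\alpha_{ij}[b]$ is the image of $\beta_i$ under a substitution that moves only atoms of $Y$. That substitution fixes $st$, so (4) gives $st\,s[b]\sim s[b]$. Substituting $c$ for $a$ and $c'$ for $b$, we find
$$s[c]\,t[c]\,s[c']\sim s[c']\qquad\text{for all atoms }c,c'.$$

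Consequently, in the word of Definition 4.1, the prefix ending at the $r$-th mark is equivalent to $s[c_r]$. Marks with equal atoms $c_r$ are therefore linked.

Finally, suppose that $s[c]\sim s[c']$ for distinct $c,c'$ not occurring in $st$. Substituting $a$ for $c$ gives $\alpha_{ij}\sim s\sim s[c']$. The last word does not contain $a$, contradicting Step 2. So $(s,t,a)$ is a memory. ∎

**Theorem 4.8.** *A pure collection has a memory if and only if its rank is infinite. One can decide this from its laws, and compute the rank when it is finite.*

*Proof.* Lemma 4.7 gives one direction. Conversely, let $(s,t,a)$ be a memory, and let $W$ be the word of Definition 4.1 for distinct $c_1,\dots,c_n$. Its prefixes $z_i$ ending at the marks are pairwise inequivalent. Applying the definition to $WW$ gives $z_i\sim Wz_i$. By Proposition 4.4b, the root of $Wz_i$ is that of $z_i$, so it is shorter than $W$. Thus $z_i$ is a suffix of the tail of $Wz_i$, and is shallow. The rank is therefore at least $n$, for every $n$.

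For the decision procedure, describe a word $z$ by a list of short representatives of the classes of its shallow prefixes. By Proposition 4.4a, a list for $ez$ is obtained from $e$ and those words $e\alpha$ that are shallow, where $\alpha$ is in the list for $z$. The table lets us shorten these words and remove repeated classes.

Explore these lists up to renaming, starting from the empty list. For $e$ it suffices to try the atoms in the current list and one new atom. If a list reaches length $N$, there is a memory by Lemma 4.7. Otherwise the search terminates, because there are finitely many shorter lists up to renaming. The greatest length found is then the rank. ∎

# 5 Satisfiability Testers

In Sections 5.1 and 5.2, the pure collection $K$ has finite rank $d$. Like the tester SatOpen of [13], ours works from right to left. At each occurrence of an atom it keeps a bounded number of continuations that can stand in for all others. This is the idea of representative families [12], and pruning by sunflowers is a familiar way to obtain them. Related methods handle inequalities in database queries [9]. The difficulty here is that a continuation interacts, through rewriting, with an initial path of unbounded length.

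## 5.1 Summaries

**Definition 5.1.** A *summary* of an admissible path $Q$ is a list with one pair $(\alpha,\tau)$ for each class of shallow prefixes of its word. Here $\alpha$ is a short member of the class, and $\tau$ is the truth value that $Q$ gives to those prefixes.

A summary has at most $d$ entries. For a list $M$ of such pairs, and a path $P$ with word $w$ and truth values $\tau_i$, put
$$C(P,M)=\{(w_{\le i},\tau_i):1\le i\le|w|\}\cup\{(w\alpha,\tau):(\alpha,\tau)\in M\}.$$
We call this set *consistent* if it gives equivalent words equal truth values.

**Proposition 5.2.** *If $Q$ is admissible with summary $M$, then the concatenation $P\cdot Q$ is admissible if and only if $C(P,M)$ is consistent.*

*Proof.* Up to equivalence, $C(P,M)$ lists all prefixes of $P\cdot Q$ with their values, except for the words $wz$ where $z$ is a non-shallow prefix of the word of $Q$. By Proposition 4.4a, such a word has the same tail as $z$, and its root is longer than $w$. The listed words have roots of length at most $|w|$. So $wz$ can only be equivalent to another exceptional prefix $wz'$. In that case $z\sim z'$ by Proposition 4.4b, and the values agree because $Q$ is admissible. ∎

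**Lemma 5.3.** *Put $m=d(k+1+dk)+1$. Let $Q_0,\dots,Q_m$ be admissible paths whose summaries have the same sequence of truth values, and whose tuples of summary words form a sunflower. For every path $P$, if $P\cdot Q_0$ is admissible, then so is $P\cdot Q_i$ for some $i\ge1$.*

*Proof.* Let $w$ be the word of $P$. Write the summaries as $M_i=\theta_iM$, with variables not occurring in $w$. Each $\theta_i$ then fixes $w$. By (1), an inconsistency in $C(P,M)$ would give one in $C(P,M_0)$. So $C(P,M)$ is consistent.

For each word $\alpha$ of $M$, the root $p_\alpha$ of $w\alpha$ is a prefix of $w$, say $w=p_\alpha v_\alpha$. For each class of shallow prefixes of $v_\alpha$, choose a short representative over the atoms of $w$. Let $S$ consist of the atoms of all these representatives, together with all the sets $S(w\alpha)$. Then $|S|<m$, so some $\theta=\theta_i$ with $i\ge1$ has its petal disjoint from $S$.

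This $\theta$ agrees with a renaming on $S$. For words over $S$, therefore, $\theta v\sim\theta v'$ implies $v\sim v'$. Moreover, by Proposition 4.4c, the word $w\,\theta\alpha$ has root $p_\alpha$ and a tail equivalent to $\theta\gamma(w\alpha)$. We now use Proposition 4.4b to show that $\theta$ creates no new equivalences.

- Suppose that $w\,\theta\alpha\sim w\,\theta\alpha'$. Then $p_\alpha=p_{\alpha'}$ and $\theta\gamma(w\alpha)\sim\theta\gamma(w\alpha')$. Hence $\gamma(w\alpha)\sim\gamma(w\alpha')$, and $w\alpha\sim w\alpha'$.
- Suppose that $w\,\theta\alpha\sim w_{\le j}$. Then $w_{\le j}$ has root $p_\alpha$, so its tail is a shallow prefix of $v_\alpha$. Let $\delta$ be the chosen representative of this tail. We have $\theta\gamma(w\alpha)\sim\delta=\theta\delta$. Hence $\gamma(w\alpha)\sim\delta$, and $w\alpha\sim w_{\le j}$.

Thus $C(P,M_i)$ is consistent, and Proposition 5.2 applies. ∎

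## 5.2 A Linear-Time Tester

**Proposition 5.4.** *If $K$ is pure and has finite rank, then $\mathbf{SAT}_K$ can be decided in linear time. For a satisfiable formula, an admissible path with result $\mathrm T$ is found within the same time.*

*Proof.* We first translate $x$ into an acyclic graph, as a compiler does for conditional jumps. Start with two sinks $\mathrm T$ and $\mathrm F$. For an atom $a$, the call $\mathrm{node}(a,\mu,\nu)$ creates a node labelled $a$, with a $\mathrm T$-edge to $\mu$ and an $\mathrm F$-edge to $\nu$. For other formulas, put
$$\mathrm{node}(\mathrm T,\mu,\nu)=\mu,\qquad\mathrm{node}(\neg y,\mu,\nu)=\mathrm{node}(y,\nu,\mu),$$
$$\mathrm{node}(y\wedge y',\mu,\nu)=\mathrm{node}(y,\mathrm{node}(y',\mu,\nu),\nu).$$
This takes linear time, and every node is created after its successors. By induction, unfolding the graph from the entry $\mathrm{node}(x,\mathrm T,\mathrm F)$ gives $\mathrm{se}(x)$.

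For each node $\nu$ we compute a set $R(\nu)$ of admissible paths from $\nu$ to the sink $\mathrm T$, with their summaries. We maintain the following invariant.

> For every valuation path $P$ and every path $Q$ from $\nu$ to $\mathrm T$, if $P\cdot Q$ is admissible, then $P\cdot Q'$ is admissible for some $Q'\in R(\nu)$.

Let $R(\mathrm T)$ contain only the empty path, and let $R(\mathrm F)$ be empty. At a node $\nu$ with label $e$ and successors $\nu_{\mathrm T},\nu_{\mathrm F}$, do the following.

1. Form all paths $(e,\tau)\cdot Q$ with $Q\in R(\nu_\tau)$.
2. Discard the inadmissible ones, and compute summaries of the others.
3. Keep one path for each summary.
4. While some $m+1$ paths satisfy the hypothesis of Lemma 5.3, discard one of them.

The invariant holds after the first operation, by the invariant at $\nu_\tau$ applied to $P\cdot(e,\tau)$. The second preserves it because suffixes of admissible paths are admissible. The third preserves it by Proposition 5.2, and the fourth by Lemma 5.3. By Proposition 2.2, at most $2^{d+1}\Delta(dk,m+1)$ paths remain.

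Store paths as linked lists with shared suffixes. Admissibility is tested by Proposition 5.2, on words of length at most $k+1$. Summaries are updated as the lists were in Theorem 4.8, with their truth values carried along. All four operations thus inspect a bounded number of atoms, and take constant time per node.

Finally, apply the invariant at the entry, with $P$ empty. By Theorem 3.4a, the set computed there is non-empty exactly when $\mathbf{SAT}_K(x)$ holds. ∎

## 5.3 The Dichotomy

We can now state the main result.

**Theorem 5.5.** *Let $K$ be a standard collection.*

a. *If $K$ has a memory, then $\mathbf{SAT}_K$ is NP-complete.*

b. *If $K$ has no memory, then $\mathbf{SAT}_K$ is decidable in linear time. An admissible path with result $\mathrm T$ is found whenever one exists.*

c. *It is decidable from the laws of $K$ which case applies.*

d. *Given also the laws of a standard collection $L$, it is decidable whether $\mathbf{SAT}_K\subseteq\mathbf{SAT}_L$, and hence whether $\mathbf{SAT}_K=\mathbf{SAT}_L$.*

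*Proof.* Admissibility, satisfiability and memories depend only on links. By Proposition 3.6a, we may assume that $K$ and $L$ are pure. Part (a) follows from Propositions 4.2 and 4.5. Parts (b) and (c) follow from Theorem 4.8 and Proposition 5.4.

For (d), by Theorem 3.4b we must decide whether there are non-empty $w,z$ with $w\sim_Lwz$ and $w\not\sim_Kwz$. By Proposition 4.4b and (1), $w\sim wz$ holds exactly if $v\sim vz$ for some shallow suffix $v$ of $w$.

Read $wz$ from right to left. For each of the two collections, store a short equivalent of the part of $wz$ read so far. After passing $z$, also store one for the part of $w$ read so far. When a part ceases to be shallow, replace its entry by a failure symbol, which is permanent by Proposition 4.4a. Keep one bit per collection, recording whether its two entries have ever been equivalent short words.

These configurations can be updated from the tables, and there are finitely many of them up to renaming. A finite search therefore decides whether one can reach a configuration in which the bit for $L$ is set and the bit for $K$ is not. ∎

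**Corollary 5.6.** *Each case of Theorem 5.5 contains infinitely many different notions of satisfiability. In particular, the chain*
$$\mathbf{SAT}_{\mathbf{rp}}=\mathbf{SAT}_{\mathbf{win}_1}\supsetneq\mathbf{SAT}_{\mathbf{win}_2}\supsetneq\cdots$$
*consists of linear-time problems, and its intersection is $\mathbf{SAT}_{\mathbf{mem}}$.*

*Proof.* By Example 3.5 and Theorem 3.4b, the chain is strict and the sets $\mathbf{SAT}_{\mathbf{per}_m}$ are pairwise different. The collection $\mathbf{per}_m$ has the memory $(a,a^{m-1},a)$.

For $\mathbf{win}_m$, cut a word in two. A class of linked positions that meets both parts contains one of the last $m$ positions of the first part. So at most $m$ classes cross the cut. A memory would make arbitrarily many classes cross the middle of the words $WW$ in Theorem 4.8. Hence $\mathbf{win}_m$ has no memory.

Finally, $\mathbf{win}_m$ and $\mathbf{mem}$ have the same links on words of length at most $m$. So they agree on formulas with at most $m$ occurrences of atoms, which gives the intersection. ∎

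# 6 Side-Effects

Adding $aa\approx a$ to $\mathbf{rp}$ does not change satisfiability [13]. Other derivative laws behave very differently, even when every memorizing algebra obeys them.

**Theorem 6.1.** *There is a collection $K$ with $\mathbf{mem}\subseteq K\subseteq\mathbf{cr}$, obtained from $\mathbf{cr}$ by adding finitely many derivative laws, for which $\mathbf{SAT}_K$ is undecidable. This holds already for formulas over three atoms.*

*Proof.* By the Novikov–Boone theorem [5], some finitely presented group $G$ has an undecidable word problem. Adding generators for the identity and the inverses gives a finite semigroup presentation of $G$, with generators $g_1,\dots,g_n$ and with $g_1$ representing $1$. It is undecidable whether a non-empty word $z$ in these generators represents $1$.

Fix distinct atoms $a,b,c$. Put $E(g_i)=(abc)^iab$, extend $E$ to words by concatenation, and write
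$$\overline v=ab\,E(v)\,a.$$
Obtain $K$ from $\mathbf{cr}$ by adding $\overline u\approx\overline v$ for each defining relation $u=v$. Both sides begin with $ababc$ and contain no further atoms. In a memorizing algebra, an atom that has been evaluated before has no side-effect, by (5) in the appendix. So $\mathbf{mem}\subseteq K$.

We claim that $\overline{g_1}\,b\sim_K\overline{g_1z}\,b$ if and only if $z$ represents $1$.

If $z$ represents $1$, the relations transform $g_1z$ into $g_1$. Inside $\overline{v'uv''}\,b$, the factor $E(u)$ is preceded by $ab$, and followed by $a$ and at least one more atom. Each use of a relation is therefore matched by a step.

For the converse we define an invariant $\varphi:\{a,b,c\}^+\to G$. Read the pairs of adjacent atoms of a word. Write $+$ for $ab$, $bc$ or $ca$, write $-$ for their reverses, and write nothing for equal atoms. Split this *code* into maximal runs of equal signs. Give a run of length $3i+1$, with $1\le i\le n$, the weight $g_i$, and give all other runs the weight $1$. Let $\varphi$ be the product of the weights, in order.

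Steps from the laws of $\mathbf{cr}$ do not change the code. For the other steps, consider $p\,\theta(\overline v)\,q$, where $v=g_{i_1}\cdots g_{i_r}$ is non-empty. The word $\theta(\overline v)$ begins and ends with $\theta(a)$, so the parts of the code outside it do not depend on $v$. There are three cases.

- If $\theta$ permutes $a,b,c$, then the code of $\theta(\overline v)$ is
$$+\,-\,(+^{3i_1+1}\,-)\cdots(+^{3i_r+1}\,-),$$
possibly with all signs reversed. Only its first and last signs can join runs outside it. So $\varphi$ has the form $g\,g_{i_1}\cdots g_{i_r}\,g'$, with $g,g'$ independent of $v$.
- If $\theta$ takes two values on $a,b,c$, then the code of $\theta(\overline v)$ alternates and has positive even length. Its first sign is determined by $\theta$, and its interior runs have weight $1$. So $\varphi$ does not depend on $v$.
- If $\theta$ takes one value, then the code of $\theta(\overline v)$ is empty.

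Thus all steps inside $\{a,b,c\}^+$ preserve $\varphi$. By retraction, equivalent words over these atoms have the same image. Since $\varphi(\overline v\,b)$ is the element represented by $v$, the claim follows.

As $E(z)$ begins with $ab$, we can write $\overline{g_1z}=\overline{g_1}\,b\,q$. Consider the formula
$$\mathrm{skip}(\overline{g_1})\wedge b\wedge\mathrm{skip}(q)\wedge\neg b.$$
A path has result $\mathrm T$ exactly if its word is $\overline{g_1z}\,b$, it carries $\mathrm T$ at the end of $\overline{g_1}\,b$, and it carries $\mathrm F$ at its last position. An admissible path of this kind exists exactly if these two positions are not linked. By the claim and Theorem 3.4a, the formula is satisfiable exactly if $z$ does not represent $1$. ∎

# 7 Conclusion

Satisfiability and path-satisfiability agree for every collection defined by evaluation and derivative laws. Among the standard collections, the three notions of satisfiability in [13] belong to an infinite family that splits into two classes. Either a fixed block of atoms simulates propositional letters and the problem is NP-complete, or bounded summaries suffice and it takes linear time. Both the class of a collection and coincidences such as $\mathbf{SAT}_{\mathbf{rp}}=\mathbf{SAT}_{\mathbf{cr}}$ can be computed from the laws. Theorem 6.1 shows that the dichotomy fails once arbitrary finite sets of derivative laws are allowed.

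The constants supplied by the sunflower arguments are very large, and we have not implemented the tester. It remains open how efficiently a memory can be detected, and whether a similar classification holds for conditional laws.

# Appendix: Proof of Proposition 3.6

Let $K$ be obtained from one of the five collections, its *base*, by adding a finite set $\Sigma$ of evaluation laws. We use Section 4.2, which concerns pure collections and does not depend on Proposition 3.6.

*Proof of part (a).* If the base is $\mathbf{fr}$ or $\mathbf{rp}$, then $K$ is already pure.

**Base $\mathbf{cr}$.** Here $w\sim_K\mathrm{cn}(w)$ for every non-empty $w$. Let $\Sigma_1$ consist of the laws
$$\mathrm{cn}(p\,\theta u)\doteq\mathrm{cn}(p\,\theta v),$$
where $u\doteq v$ is in $\Sigma$, $\theta$ is a substitution and $|p|\le1$. There are finitely many up to renaming. Write $\sim_1$ for their equivalence, and let $k\ge1$ bound the lengths of their sides. In this case of the proof, the terms short, shallow, root and tail refer to $\Sigma_1$.

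If $w\sim_Kw'$, then $\mathrm{cn}(w)\sim_1\mathrm{cn}(w')$. Indeed, steps of $\mathbf{cr}$ preserve $\mathrm{cn}$. A step of $\Sigma$ with empty left context becomes a step of $\Sigma_1$ directly. For a non-empty context $p$, write $\mathrm{cn}(p)=p'e$ with $e$ an atom, and use $\mathrm{cn}(p\,\theta u)=p'\,\mathrm{cn}(e\,\theta u)$.

Obtain $\Sigma_2$ from $\Sigma_1$ by adding $ee\alpha\doteq e\alpha$ for all atoms $e$ and all words $\alpha$ with $0\le|\alpha|\le k$, again up to renaming. The two sides of every law of $\Sigma_2$ are $K$-equivalent. By (1), its equivalence $\sim_2$ is contained in $\sim_K$.

We show by induction on $|z|$ that $z\sim_2\mathrm{cn}(z)$ whenever $\mathrm{cn}(z)$ is shallow. This is clear for atoms. Let $z=ez'$ with $z'$ non-empty. Then $\mathrm{cn}(z')$ is a suffix of $\mathrm{cn}(z)$, so it is shallow, and $z\sim_2e\,\mathrm{cn}(z')$ by induction. If $z'$ does not begin with $e$, we are done. Otherwise $\mathrm{cn}(z')=\mathrm{cn}(z)=ev$, where $v$ is empty or shallow. Let $\alpha$ be the empty word or a short $\sim_1$-equivalent of $v$, respectively. Then
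$$z\sim_2eev\sim_2ee\alpha\sim_2e\alpha\sim_2ev.$$

Now let $w$ be a prefix of $w'$, with $w\sim_Kw'$. By Proposition 4.4b, $\mathrm{cn}(w)$ and $\mathrm{cn}(w')$ have the same root $p$ and equivalent tails. The word $w$ has more than $|p|$ runs, so its first $|p|$ runs are also those of $w'$. Write $w=qz$ and $w'=qz'$, where $q$ consists of these runs. Then $\mathrm{cn}(z)$ and $\mathrm{cn}(z')$ are the two tails, so
$$z\sim_2\mathrm{cn}(z)\sim_2\mathrm{cn}(z')\sim_2z'.$$
Hence $w\sim_2w'$, and $\Sigma_2$ gives the same links as $K$.

**Base $\mathbf{mem}$ or $\mathbf{st}$.** Let $\equiv$ be the congruence on words generated by the instances of $aa\approx a$ and $aba\approx ab$. For every atom $e$ and word $v$,
$$eve\equiv ev\qquad\text{and}\qquad eve\sim_Ke.\tag{5}$$
This is the word form of [13, Proposition B.1]. For empty $v$, both statements are laws. The induction step from $v$ to $vf$, with $f$ an atom, is
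$$evfe\equiv evefe\equiv evef\equiv evf,\qquad evfe\sim_Kevefe\sim_Keve\sim_Ke.$$
Thus positions with equal atoms are linked.

Suppose first that the two sides of each law in $\Sigma$ end in the same atom. Then all steps preserve the last atom, so there are no other links. These are the links of the single law $ba\doteq a$.

Otherwise, take a law $u\doteq v$ in $\Sigma$ whose sides end in different atoms. Given positions $i,j$ of $w$, choose $\theta$ such that $\theta u$ ends in the $i$-th atom of $w$ and $\theta v$ in the $j$-th. By (5),
$$w_{\le i}\sim_Kw\,\theta u\sim_Kw\,\theta v\sim_Kw_{\le j}.$$
So all positions are linked, as they are for the single law $ab\doteq a$. ∎

*Proof of part (b).* Let $P$ be an admissible path with result $\mathrm T$. We find a valuation that follows $P$ in a finite algebra of $K$.

For base $\mathbf{mem}$ or $\mathbf{st}$, a one-element algebra suffices. In the first case above, $P$ gives equal atoms equal values, and all one-element algebras lie in $K$. In the second case, $P$ uses at most one truth value, and we give that value to every atom.

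For the other bases, let $B$ be a finite non-empty set containing the atoms of $P$, and let $r$ be a retraction onto $B$. Let $Z\subseteq B^+$ consist of the words equivalent to a prefix of the word of $P$ whose last position carries $\mathrm T$.

For base $\mathbf{fr}$ or $\mathbf{rp}$, the language $Z$ is regular by Büchi's theorem. For base $\mathbf{cr}$, part (a) shows that $w\sim_Kw'$ holds exactly if $\mathrm{cn}(w)\sim_1\mathrm{cn}(w')$. So $Z$ is the inverse image of a regular language under $\mathrm{cn}$. Since $\mathrm{cn}$ is computed by a finite transducer on $B^+$, the language $Z$ is again regular [11].

Define $h(w)=\mathrm T$ exactly if $r(w)\in Z$. By (1), $h$ lies in the algebra $V_K$ of Theorem 3.4, and it follows $P$. The valuations $h\cdot w$ form a subalgebra, in which the laws of $K$ still hold. Each of them is determined by a left quotient of $Z$, so there are finitely many. ∎
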